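\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\ep}{\varepsilon}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Stable Fourier Phasing with Phase-Uncertain Mask}
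\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang and Liao showed that noiseless Fourier intensities taken with a random phase mask determine both the object and the mask, even when the mask phases are known only to within $\pm\delta\pi$. We prove that this self-calibration is stable for every $\delta$ below the uniqueness threshold, with error bounds that do not depend on the number $n$ of pixels.

Consider any object in dimension $d\ge2$ whose peak is bounded by a fixed multiple of its root mean square. With probability exponentially close to one, every object-mask pair that obeys the constraints and fits the data to a given relative accuracy $\rho$ lies within $C(\log 1/\rho)^{-c}$ of the truth, and within $C\rho^{c}$ if the support constraint is tight. One diffraction pattern suffices for real objects, and two for complex objects. For every $\delta>0$ a logarithmic rate is unavoidable for some soft-edged objects, and a linear rate fails even with tight support. A nonnegative object and its mask can be computed to any fixed accuracy in $O(n\log n)$ operations.

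The main step is a stable form of the classical uniqueness theorem: every approximate solution is, in the Fourier domain, close to a patchwork of trivial associates of the masked object.
\end{abstract}

\maketitle

\section{Introduction}

In coherent diffractive imaging the detector records the modulus of the Fourier transform of a specimen, and the phase has to be computed. In two or more dimensions this modulus determines a generic finite array up to a constant phase, a shift and conjugate inversion \cite{BS,Hayes}. That theorem is algebraic and says nothing about noise. The problem can be severely ill-conditioned, especially for smooth objects and loose support constraints \cite{BEGM}, and iterative solvers often stall at mixtures of the object and its twin \cite{FW,GF}.

A random phase mask removes the shift and the twin \cite{F12} and greatly improves numerical performance \cite{FL12}. Since a real mask is never known exactly, Fannjiang and Liao \cite{FL13} studied the phase-uncertain mask (PUM), whose phases are known only to within $\pm\delta\pi$. They showed that noiseless data still determine the object, and the mask on the object's support. Their simulations suggest much more, since the reconstructions tolerate $10\%$ noise on images of up to $512\times512$ pixels.

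The uniqueness theorems do not explain this robustness. They use the irreducibility of a polynomial to reduce the competitors to shifts and twins, and then exclude these by the mask constraint. Noise admits many more competitors. For instance, multiplying the Fourier transform by a slowly varying unimodular function preserves its modulus and moves very little energy out of the support, and an uncertain mask has room to absorb part of the resulting change of phase. It is therefore unclear whether any fixed noise level can be tolerated as the image grows.

The published guarantees closest to this question assume exactly known masks. Convex lifting recovers an arbitrary signal of $n$ pixels from polylogarithmically many masks, without oversampling \cite{CLS,GKK}. Huang and Li \cite{HL} recently reduced the number to $O(\log n)$, and Cai, Jin, Wu and Xia \cite{CJWX} proved stability with that many masks and noise amplification $O(\log^2n)$. For one known mask, Chen and Fannjiang \cite{CF} proved local convergence of the Douglas--Rachford iteration, with a spectral gap that is not bounded below uniformly in $n$. Recent single-mask experiments rely on image priors \cite{Hu}. For uncertain masks, exact uniqueness has been extended to blind ptychography \cite{FC}, but we know of no stability theorem in the setting of \cite{FL13}.

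In this paper we prove such a theorem. It is global, it is uniform in the size of the image, and it uses the same sampling lattice, number of patterns and range of $\delta$ as the uniqueness theorems. The error is a power of the noise level when the support constraint is tight, and a negative power of its logarithm in general. We prove lower bounds of both types.

The proof begins by describing all approximate solutions of the problem with a completely unknown mask. Each is close to an array obtained by cutting the Fourier domain into cells and applying a different trivial ambiguity in each cell. Patchworks of an object and its twin were observed numerically in stalled reconstructions by Guizar-Sicairos and Fienup \cite{GF}. We show that, once local shifts and phases are allowed, nothing else can occur. The patchworks are few enough for the mask constraint to be tested against all of them, in the spirit of the union bound of \cite{FL13}.

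Section \ref{sec:setup} describes the model. Section \ref{sec:stab} states the stability theorem and the lower bounds, which are proved in Appendices \ref{app:main} and \ref{app:lower}. The description of approximate solutions is stated in Section \ref{sec:patch} and proved in Appendix \ref{app:patch}. Section \ref{sec:alg} and Appendix \ref{app:alg} treat the reconstruction algorithm, and Section \ref{sec:last} concludes.

\section{Phasing with a roughly known random mask}\label{sec:setup}

Fix $d\ge2$ and let
\[
\cN=\{0,\dots,N\}^d,\qquad n=|\cN|,\qquad M=2N+1,\qquad
\cL=\{j/M:\ j\in\{0,\dots,M-1\}^d\}.
\]
Thus $\cL$ is the standard oversampling lattice. Arrays on $\cN$ are padded with zeros to $\ZZ_M^d$. For an array $u$ on $\ZZ_M^d$ put
\[
\|u\|^2=\frac1n\sum_k|u(k)|^2,\qquad
\Phi u(\omega)=\frac1{\sqrt n}\sum_ku(k)e^{-2\pi ik\cdot\omega},\quad\omega\in\cL .
\]
On $\cL$ the norms $\|\cdot\|_p$ refer to the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. Then $\Phi$ is unitary.

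The object $f$ is deterministic, vanishes outside a known set $\cS\subset\cN$, and satisfies
\begin{equation}\label{flat}
\|f\|=1,\qquad \max_k|f(k)|\le K .
\end{equation}
It need not have any regularity, and its support may be disconnected or much smaller than $\cS$.

The mask is $\mu=e^{i\phi}$, with $\phi(k)$ independent and uniform on $[0,2\pi)$. The user knows only the estimate $\mu_0=e^{i\phi_0}$, where
\[
\phi_0=\phi-\psi
\]
and the errors $\psi(k)$ are uniform on $[-\delta\pi,\delta\pi]$, independent of each other and of $\phi$. This is the full-range, high-resolution mask of \cite{FL13}. There are three cases.
\begin{itemize}
\item[(P)] $f\ge0$ and $0\le\delta<1$. The data are $|\Phi(\mu f)|$.
\item[(R)] $f$ is real and $0\le\delta<1/2$. The data are $|\Phi(\mu f)|$.
\item[(C)] $f$ is complex and $0\le\delta<1$. The data are $|\Phi(\mu f)|$ and $|\Phi(\mu^{(2)}f)|$, where $\mu^{(2)}$ is exactly known, has the law of $\mu$, and is independent of $(\phi,\psi)$.
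\end{itemize}
A pair $(\tilde f,\tilde\mu)$ with $\tilde\mu=e^{i\tilde\phi}$ is \emph{admissible} if $\tilde f$ vanishes outside $\cS$, is nonnegative, real or complex according to the case, and
\begin{equation}\label{constraint}
\tilde\phi(k)-\phi_0(k)\in[-\delta\pi,\delta\pi]+2\pi\ZZ,\qquad k\in\cN .
\end{equation}
The bound \eqref{flat} is not imposed on $\tilde f$. The residual and the error of the pair are
\begin{align*}
\res(\tilde f,\tilde\mu)&=\big\|\,|\Phi(\tilde\mu\tilde f)|-|\Phi(\mu f)|\,\big\|,\\
\err(\tilde f,\tilde\mu)&=\min_{|s|=1}\|\tilde f-sf\|+\min_{|s|=1}\|(\tilde\mu-s\mu)f\| .
\end{align*}
In case (C), $\res$ denotes the larger of the residuals of the two patterns. The mask error is weighted by $f$ because the data carry no information on the mask where $f=0$.

To measure how loose the support constraint is, define for $y\in\RR^d$
\begin{equation}\label{ah}
h(y)=\max_{k\in\cS}\frac{k\cdot y}N,\qquad
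a(y)^2=\frac1n\sum_k|f(k)|^2e^{2k\cdot y/N},\qquad
D(R)=\max_{|y|\le R}\frac{e^{h(y)}}{a(y)} .
\end{equation}
For every object, $1\le D(R)\le e^{\sqrt d\,R}$. We call the constraint \emph{$(\kappa,\beta)$-tight} if for all unit vectors $e$ and all $0<t\le1$
\[
\frac1n\sum_{k:\ k\cdot e/N\ge h(e)-t}|f(k)|^2\ \ge\ \kappa t^\beta .
\]
Taking $t=1/R$ then gives $D(R)\le3\kappa^{-1/2}R^{\beta/2}$ for $R\ge1$. For example, tightness holds with $\beta=d$ if $\cS$ consists of the lattice points in the $N$-fold dilate of a fixed convex body and $|f|$ is bounded below on $\cS$.

Throughout, $C,c$ and $R_0$ are positive constants depending only on $d,K,\delta$. An event holds \emph{with overwhelming probability} if its probability is at least $1-C'e^{-c'n}$, where $C',c'>0$ may also depend on the accuracy parameters $R$ and $\rho$, but not on $N$, $f$ or $\cS$. In the proofs we may therefore take $N$ large in terms of $R$ and $\rho$.

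We often use concentration of measure \cite{Ledoux}. If a real function $F$ of one or two uniform phase masks is $b$-Lipschitz for $\|\cdot\|$, then
\begin{equation}\label{conc}
\PP\big(|F-\operatorname{median}F|>t\big)\le2e^{-cnt^2/b^2}.
\end{equation}
This follows from the Gaussian case, a uniform phase being a Lipschitz image of a Gaussian variable. In particular the median, the mean and (for $F\ge0$) the root mean square of $F$ differ by $O(b/\sqrt n)$.

\section{Stability}\label{sec:stab}

For comparison we first recall the uniqueness results, specialized to full-range masks. They are not used in our proofs.

\begin{proposition}[\cite{FL13}]
Suppose that $f$ has $S$ nonzero pixels, not all on a line. In case (C) suppose also that $\mu^{(2)}f$ satisfies the irreducibility and non-degeneracy conditions of \cite[Theorem 2]{FL13}. Then $\res=0$ implies $\err=0$ for all admissible pairs, with probability at least $1-n\delta^{\lfloor S/2\rfloor}$ in cases (P) and (C), and at least $1-n(2\delta)^{\lfloor S/2\rfloor}$ in case (R).
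\end{proposition}

Our main result is the following. The exponent $C_0$ depends only on $d$ and is fixed in Appendix \ref{app:patch}. Put
\[
\rho_R=\big(R\,D(R)\big)^{-C_0}.
\]

\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{flat} and let $R\ge R_0$. In each of the cases (P), (R) and (C), with overwhelming probability, every admissible pair with $\res(\tilde f,\tilde\mu)\le\rho_R$ satisfies
\[
\err(\tilde f,\tilde\mu)\le CR^{-1/20}.
\]
\end{theorem}

Inserting the two bounds on $D(R)$ from Section \ref{sec:setup} gives explicit rates.

\begin{corollary}\label{cor}
Let $\rho>0$ be sufficiently small. With overwhelming probability, every admissible pair with $\res(\tilde f,\tilde\mu)\le\rho$ satisfies
\[
\err(\tilde f,\tilde\mu)\le C\big(\log1/\rho\big)^{-1/20}.
\]
If the support constraint is $(\kappa,\beta)$-tight then, with constants depending also on $\kappa$ and $\beta$,
\[
\err(\tilde f,\tilde\mu)\le C\rho^{1/(10C_0(2+\beta))}.
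\]
\end{corollary}

\begin{remark}
Suppose the measured magnitudes $Y$ satisfy $\|Y-|\Phi(\mu f)|\|\le\rho/2$. Then the corollary applies to every admissible pair that fits $Y$ to within $\rho/2$, including the constrained least squares estimate. The noise is arbitrary and may depend on the mask. If $\nu Y^2$ consists of Poisson counts with means $\nu|\Phi(\mu f)|^2$, the mean square noise is at most $1/\nu$. So the photon count per detector pixel needed for a given accuracy does not grow with the image.
\end{remark}

\begin{remark}
The ranges of $\delta$ cannot be enlarged. Let $\cS=\cN$. At $\delta=1$ in cases (P) and (C), and at $\delta=1/2$ in case (R), the twins of the masked objects come from an admissible pair with zero residual and $|\tilde f(k)|=|f((N,\dots,N)-k)|$.
\end{remark}

The two kinds of rate in Corollary \ref{cor} are features of the problem, however small the uncertainty.

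\begin{theorem}\label{thm:lower}
Consider case (P) with $\delta>0$ and $\cS=\cN$, and let $\rho>0$ be sufficiently small.
\begin{itemize}
\item[(a)] For every large $N$ there is an object $f>0$ on $\cN$, satisfying \eqref{flat} with $K=2^{d+1}$, such that with overwhelming probability some admissible pair has
\[
\res(\tilde f,\tilde\mu)\le\rho,\qquad\|\tilde f-f\|\ge c\big(\log1/\rho\big)^{-2d}.
\]
\item[(b)] For $f\equiv1$, with overwhelming probability some admissible pair has
\[
\res(\tilde f,\tilde\mu)\le\rho,\qquad\|\tilde f-f\|\ge c\rho^{2/3}.
\]
\end{itemize}
\end{theorem}

The object in (a) has no zero pixels but fades rapidly toward the boundary. Knowing the support exactly is therefore not enough for a power law.

\section{Approximate ambiguities}\label{sec:patch}

We now ignore the mask constraint and ask which arrays have nearly the same Fourier magnitude as the masked object $g=\mu f$.

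Let $L=\lfloor R^{1/4}\rfloor$. Partition $\{0,\dots,M-1\}^d$ into boxes with sides between $L$ and $2L$, called \emph{cells}. A \emph{patchwork map} $U$ acts on arrays on $\ZZ_M^d$ as follows. On each cell $Q$, one of the two formulas
\[
\Phi(Uu)(j/M)=e^{i(\alpha_Q+\beta_Q\cdot j)}\,\Phi u(j/M),\qquad
\Phi(Uu)(j/M)=e^{i(\alpha_Q+\beta_Q\cdot j)}\,\overline{\Phi u(j/M)}
\]
holds for all $j\in Q$, where $\alpha_Q$ and the entries of $\beta_Q$ are multiples of $2\pi/L^3$. So in each cell $U$ is a constant phase, a shift and possibly a conjugate inversion. The patchwork maps are real-linear isometries that preserve $|\Phi u|$. They form a finite group $\cG$ with
\begin{equation}\label{count}
\log|\cG|\le CnL^{-d}\log L\le CnR^{-1/2}\log R .
\end{equation}

\begin{theorem}\label{thm:patch}
Let $f$ be a complex object satisfying \eqref{flat}, let $g=\mu f$, and let $R\ge R_0$. With overwhelming probability, for every complex array $\tilde g$ supported in $\cS$ with
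$\|\,|\Phi\tilde g|-|\Phi g|\,\|\le\rho_R$
there is $U\in\cG$ such that
\[
\|\tilde g-Ug\|\le R^{-1/4}.
\]
\end{theorem}

The group $\cG$ cannot be replaced by the global trivial ambiguities. For $f\equiv1$, multiplying $\Phi g$ by $e^{2it\cos2\pi\omega_1}$ and cutting the result back to $\cN$ leaves a residual $O(N^{-1/2})$ for any fixed $t$; see Appendix \ref{app:lower}.

The proof works with the complex zero set of the Fourier transform, the zero sheet of \cite{LFB}. The classical argument needs this set to be irreducible. We show that it is already connected in a quantitative sense inside most balls of radius $R$, measured in speckle widths, however large $N$ is. An approximate solution nearly vanishes at each zero or at its complex conjugate, and connectedness forces the same choice throughout a smaller ball. The quotient of the two transforms, or of one and the twin of the other, is then close to a zero-free holomorphic function, whose phase must be nearly linear on a cell.

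\section{Reconstruction by fitting and alignment}\label{sec:alg}

Theorem \ref{thm:patch} suggests a two-stage method for nonnegative objects. Let $Y$ be the measured magnitudes.

\subsection{Fitting}
Ignore the mask and find any complex array $\tilde g$, supported in $\cS$, whose Fourier magnitude is close to $Y$. Appendix \ref{app:alg} does this by exhaustive search in blocks of $\cL$ whose size does not depend on $N$. Any other solver that reaches a small residual can be substituted.

\subsection{Alignment}
Choose $V\in\cG$ to maximize $\re\langle V\tilde g,\mu_0\rangle$, where $\langle u,v\rangle=n^{-1}\sum u\bar v$. Since $\Phi$ is unitary, the maximization splits into one finite search per cell. The output is defined on $\cN$ by the polar decomposition
\[
V\tilde g=\hat\mu\hat f,\qquad \hat f\ge0,\quad|\hat\mu|=1 .
\]

This method needs no bound on the calibration errors. A positive correlation between the mask and its estimate is enough.

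\begin{theorem}\label{thm:alg}
Let $f\ge0$ satisfy \eqref{flat}. Let the errors $\psi(k)$ be i.i.d., independent of $\phi$, with any law for which $m_\psi=\EE e^{i\psi(k)}$ is real and positive. Let $R\ge R_0$ and $0<\rho\le\rho_R$. With overwhelming probability, for every $Y$ with $\|Y-|\Phi(\mu f)|\|\le\rho/4$, fitting and alignment return
\[
\|\hat f-f\|+\|(\hat\mu-\mu)f\|\le Cm_\psi^{-1/2}R^{-1/10}.
\]
They use at most $Cn\log n+C_{R,\rho}\,n$ arithmetic operations.
\end{theorem}

For uniform errors $m_\psi=\sin(\delta\pi)/(\delta\pi)$, so the whole range $\delta<1$ is covered. The algorithms of \cite{FL13} reached about half of this range numerically.

\section{Conclusion}\label{sec:last}

Phasing with a random PUM is well-posed, uniformly in the size of the image, for every uncertainty below the uniqueness threshold. The diffraction pattern determines the masked object locally in the Fourier domain up to trivial ambiguities, and rough knowledge of the mask ties the local pieces together. The rate depends on how much of the object's energy lies near the boundary of the support constraint.

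Several questions remain. The exponents in our upper and lower bounds do not match. The image size from which the probability bound becomes effective is not explicit, because Lemma \ref{lem:reg} uses a central limit argument. The constant $C_{R,\rho}$ in Theorem \ref{thm:alg} is far too large for practice. Finally, Theorem \ref{thm:main} certifies any admissible output of the alternating algorithms of \cite{FL13} that has a small residual, but it does not show that they reach one.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Theorem \ref{thm:patch}, which is proved independently in Appendix \ref{app:patch}. Put $\ep=R^{-1/20}$ and $\mu^{(1)}=\mu$. The index $j$ takes the value $1$ in cases (P) and (R), and the values $1,2$ in case (C). Let $g_j=\mu^{(j)}f$, $\tilde g_1=\tilde\mu\tilde f$ and $\tilde g_2=\mu^{(2)}\tilde f$.

With overwhelming probability, each admissible pair with $\res\le\rho_R$ comes with a tuple $(U_j)$ of patchwork maps such that
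\begin{equation}\label{close}
\|\tilde g_j-X_j\|\le\ep^5,\qquad X_j=U_jg_j .
\end{equation}
By \eqref{count} there are at most $\exp(\ep^9n)$ tuples. Hence a statement that fails for a fixed tuple with probability at most $C\exp(-c\ep^5n)$ holds for all tuples at once with overwhelming probability.

Extend the true masks to $\ZZ_M^d$ by further independent uniform phases. Let $[z]$ be the nearest point to $z$ in the disc of radius $1/\ep$, and put $V_j=\overline{\mu^{(j)}}\,[X_j]$. Define
\[
\begin{array}{lll}
\Delta=\|\im V_1\|,&\theta=\arg V_1&\text{in cases (P) and (R)},\\[2pt]
\Delta=\|V_1-V_2\|,\quad&\theta=\arg V_1-\arg V_2\quad&\text{in case (C)}.
\end{array}
\]
For a fixed tuple these depend on the true masks but not on $\psi$. Let $\Pi=\pi$ in case (R) and $\Pi=2\pi$ otherwise. Since $2\delta\pi<\Pi$, we may assume $3\ep\le\Pi-2\delta\pi$.

\medskip\noindent\emph{Step 1: the mask constraint forces $\Delta\le C\ep$.}
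Call a pixel $k$ accurate if $|\tilde g_j(k)-X_j(k)|\le\ep^2/4$ for each $j$. By \eqref{close}, at most $32\ep^6n$ pixels are inaccurate. Suppose $k$ is accurate and $|X_1(k)|\ge2\ep$. Then $|\tilde f(k)|\ge\ep$, so $k\in\cN$, and $\theta(k)$ is within $\ep$ of $\tilde\phi(k)-\phi(k)$ modulo $\Pi$. Thus \eqref{constraint} gives
\begin{equation}\label{test}
\theta(k)+\psi(k)\in[-\delta\pi-\ep,\ \delta\pi+\ep]+\Pi\ZZ .
\end{equation}

Now fix a tuple, condition on the true masks, and let
\[
B=\{k\in\cN:\ |X_1(k)|\ge2\ep,\ \dist(\theta(k),\Pi\ZZ)\ge2\ep\}.
\]
For $k\in B$, rotate the arc $[-\delta\pi,\delta\pi]$ of the circle $\RR/\Pi\ZZ$ by $\theta(k)$. A part of length at least $\min(\ep,2\delta\pi)$ falls outside the arc in \eqref{test}. So \eqref{test} fails with probability at least $\ep/2\pi$, independently for different $k\in B$. (If $\delta=0$ it fails surely.) If $|B|\ge\ep^4n$, Chernoff's bound shows that it fails on at least $\ep^5n/4\pi$ pixels of $B$, except with probability $\exp(-c\ep^5n)$. We may assume this for all tuples.

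For the tuple in \eqref{close}, every such failure is an inaccurate pixel. As $32\ep^6<\ep^5/4\pi$, this tuple has $|B|<\ep^4n$. At most $2\ep^4n$ pixels are inaccurate or in $B$, and there the array whose norm is $\Delta$ has modulus at most $2/\ep$. At every other pixel it has modulus at most $5\ep+2\ep|X_1(k)|$. Since $\|X_1\|=1$, we get $\Delta\le C\ep$.

\medskip\noindent\emph{Step 2: if $\Delta$ is small, each $U_j$ acts on $g_j$ like a constant.}
Fix $U\in\cG$ and let $X=Ug$. From the definition of $\cG$,
\[
X(k)=\sum_l\Big(p(k-l)f(l)\mu(l)+q(k+l)\overline{f(l)\mu(l)}\Big),\qquad
\sum_l\big(|p(l)|^2+|q(l)|^2\big)=1,
\]
with deterministic $p$ and $q$. Write $p_U=p(0)$. Then
\begin{equation}\label{split}
\overline{\mu(k)}X(k)=p_Uf(k)+Z(k),
\end{equation}
where every monomial in $Z(k)$ has negative degree in $\mu(k)$. Therefore $\EE Z(k)=\EE Z(k)^2=0$. As $\|X\|=1$,
\begin{equation}\label{second}
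\EE\|Z\|^2=1-|p_U|^2,\qquad \EE\|X-sg\|^2=2-2\re(\bar sp_U)\quad\text{for }|s|=1 .
\end{equation}
Also $X(k)$ is a sum of independent centered terms whose squared bounds add up to at most $2K^2$. Hence $\EE|X(k)|^4\le C$ and $\EE\|X-[X]\|^2\le C\ep^2$.

In cases (P) and (R), let $s_1=\pm1$ be the sign of $\re p_{U_1}$. Then
\[
\EE\|\im(\bar\mu X_1)\|^2=(\im p_{U_1})^2+\tfrac12\big(1-|p_{U_1}|^2\big)\ge\tfrac12\big(1-|\re p_{U_1}|\big)=\tfrac14\EE\|X_1-s_1g_1\|^2 .
\]
In case (C), let $s_j=\exp(i\arg p_{U_j})$. By independence of the two masks,
\[
\EE\big\|\overline{\mu^{(1)}}X_1-\overline{\mu^{(2)}}X_2\big\|^2\ge\sum_j\big(1-|p_{U_j}|^2\big)\ge\tfrac12\sum_j\EE\|X_j-s_jg_j\|^2 .
\]
In all cases $(\EE\|X_j-s_jg_j\|^2)^{1/2}\le2(\EE\Delta^2)^{1/2}+C\ep$. Both $\Delta$ and $\|X_j-s_jg_j\|$ are $C/\ep$-Lipschitz in the masks. By \eqref{conc},
\[
\|X_j-s_jg_j\|\le2\Delta+C\ep
\]
except with probability $C\exp(-c\ep^4n)$. We may assume this for all tuples.

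\medskip\noindent\emph{Step 3: separating object and mask.}
Steps 1 and 2 and \eqref{close} give $\|\tilde g_j-s_jg_j\|\le C\ep$. We claim that $\|\tilde f-sf\|\le C\ep$ for some $|s|=1$. In case (P), take moduli and $s=1$. In case (C), use $j=2$ and $s=s_2$. In case (R), take $s=s_1$ and write $\tilde\mu=e^{it}\mu$ with $|t(k)|\le2\delta\pi$. Then pointwise
\[
|\tilde g_1-sg_1|=|e^{it/2}\tilde f-e^{-it/2}sf|\ge\cos(\delta\pi)\,|\tilde f-sf|,
\]
which proves the claim. Finally,
\[
\|(s\tilde\mu-s_1\mu)f\|\le\|sf-\tilde f\|+\|\tilde g_1-s_1g_1\|\le C\ep .
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a real function $\theta$ on $\cL$ let $T_\theta=\Phi^{-1}\theta\,\Phi$, and for small $t>0$ let $U_\theta=\exp(itT_\theta)$. These maps are unitary, preserve Fourier magnitudes, and satisfy $U_\theta U_{\theta'}=U_{\theta+\theta'}$.

\subsection*{Part (a)}
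We take a random object and find the competitor by a volume argument modeled on Poincar\'e recurrence.

Let $b=8\log(1/\rho)$, $\cN_0=\cN\cap[N/4,3N/4]^d$ and $F(k)=\exp(-b\dist(k,\cN_0)/N)$, with the sup-distance on $\ZZ_M^d$. Then $F\le\rho^2$ outside $\cN$. In this proof $\mu_0$ consists of independent uniform phases on all of $\ZZ_M^d$. Put
\[
\Sigma=\{z:\ 1\le|z|\le2,\ |\arg z|\le\delta\pi\},\qquad
\cK=\{g:\ g(k)\in F(k)\mu_0(k)\Sigma\ \text{ for all }k\in\ZZ_M^d\}.
\]
Given $\mu_0$, draw $g$ uniformly from $\cK$, and let $\mu=g/|g|$ and $f=1_\cN|g|$. Then $(\mu,\mu_0)$ has the law of Section \ref{sec:setup} and is independent of $|g|$. Moreover $f\le2$ and $2^{-d}\le\|f\|\le2$, so we may postpone the normalization of $f$.

\medskip\noindent\emph{A family of filters.}
Let $m$ be an even integer nearest to $N/b$. A greedy choice gives at least $e^{cm^d}$ sign patterns $s\in\{\pm1\}^{\ZZ_m^d}$, each with zero sum, any two of which differ in at least $m^d/8$ places. Interpolate them by Fej\'er kernels:
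\[
\theta_s(\omega)=\sum_{j\in\ZZ_m^d}s_j\prod_{l=1}^d\left(\frac{\sin\pi m(\omega_l-j_l/m)}{m\sin\pi(\omega_l-j_l/m)}\right)^2 .
\]
These polynomials have degree less than $m$ in each variable and mean zero. They satisfy $|\theta_s|\le1$ and $\theta_s(j/m)=s_j$. Let $\Theta$ be the set of differences $\theta_s-\theta_{s'}$ with $s\ne s'$, so that $|\Theta|\le4^{m^d}$. Sampling at the points $j/m$ identifies at most $2^d$ frequencies with each other. Hence each $\theta\in\Theta$ has mean square at least $2^{-d-1}$.

The operator $T_{\theta_s}$ is a convolution of range less than $m$ and norm at most $1$. If $\ZZ_M^d$ is cut into boxes with sides between $m$ and $2m$, it couples only neighboring boxes, across which $F$ varies by a bounded factor. Thus $\|F^{-1}T_{\theta_s}F\|\le C$, and $\|F^{-1}(U_{\theta_s}g-g)\|\le Ct$ for $g\in\cK$. It follows that
\[
U_{\theta_s}\cK\subset\cK^+=\Big\{u:\ \sum_k\dist\Big(\frac{u(k)}{F(k)\mu_0(k)},\Sigma\Big)\le CtM^d\Big\}.
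\]

\medskip\noindent\emph{Recurrence.}
We have $\int_\CC\exp(-\dist(z,\Sigma)/\sqrt t)\le(1+C\sqrt t)\operatorname{area}\Sigma$. The exponential Chebyshev inequality then gives
\[
\vol\cK^+\le\exp(C\sqrt tM^d)\vol\cK .
\]
Let $\cK_0$ be the set of $g\in\cK$ such that $U_\theta g\notin\cK$ for all $\theta\in\Theta$. The sets $U_{\theta_s}\cK_0$ are disjoint subsets of $\cK^+$ of equal volume. Choose $t=c_*b^{-2d}$ with $c_*=c_*(d,\delta)$ small. Then
\[
\PP(g\in\cK_0)\le\exp(C\sqrt tM^d-cm^d)\le\exp(-cm^d/2).
\]
So with overwhelming probability $g'=U_\theta g\in\cK$ for some $\theta\in\Theta$. The pair $\tilde f=1_\cN|g'|$, $\tilde\mu=g'/|g'|$ is admissible. Its residual is at most $C\rho^2$, because $|\Phi g'|=|\Phi g|$ and both arrays are bounded by $2\rho^2$ outside $\cN$.

\medskip\noindent\emph{The two objects differ.}
Fix $\theta\in\Theta$, condition on $|g|$, and put $Z=iT_\theta g$. For $k\in\cN_0$, $Z(k)$ is a sum of independent rotation-invariant terms, with second moment at least $c$ and fourth moment at most $C$. It does not involve $\mu(k)$, since $\theta$ has mean zero. By the Paley--Zygmund inequality,
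\[
J_\theta=\big\|1_{\cN_0}\re\big(\bar\mu Z\min(1,1/|Z|)\big)\big\|
\]
has root mean square at least $c$. It is $C$-Lipschitz in $\mu$. Since $\log|\Theta|\le Cnb^{-d}$ and $b$ is large, \eqref{conc} gives $J_\theta\ge c/2$ for all $\theta\in\Theta$ with overwhelming probability.

Now $\|U_\theta g-g-tZ\|\le Ct^2$. At pixels of $\cN_0$ where $|Z|\le t^{-1/4}$ we have
\[
\big||g+tZ|-|g|\big|\ge t|\re(\bar\mu Z)|-t^{3/2}.
\]
The other pixels number at most $C\sqrt t\,n$ and contribute at most $Ct^{1/4}$ to $J_\theta$. Hence $\|\tilde f-f\|\ge ct$. By Fubini's theorem, some fixed value of $|g|$ has all these properties with overwhelming probability over the mask. Dividing $f$ and $\tilde f$ by $\|f\|$ proves (a).

\subsection*{Part (b)}
Take $\theta(\omega)=2\cos2\pi\omega_1$, so that $T_\theta u(k)=u(k+e_1)+u(k-e_1)$. Let $g=1_\cN\mu$ and $g'=U_\theta g$. The exponential series shows that $g'=g+itT_\theta g+O(t^2)$ pointwise, and that the part of $g'$ outside $\cN$ has norm $O(N^{-1/2})$.

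Put $\tilde f=1_\cN|g'|$. On $\cN$ we have $\tilde f-1=t\re(i\bar\mu T_\theta g)+O(t^2)$, so \eqref{conc} gives $\|\tilde f-f\|\ge t/2$ with overwhelming probability. The phase of $g'$ is within $Ct$ of $\phi$. It can violate \eqref{constraint} only where $|\psi|\ge\delta\pi-Ct$, and with overwhelming probability there are at most $Ctn$ such pixels. Let $\tilde\phi$ be the nearest allowed phase at each pixel. Then $\res(\tilde f,\tilde\mu)\le Ct^{3/2}+O(N^{-1/2})$. Take $t=c\rho^{2/3}$.\qed

\section{Proof of Theorem \ref{thm:patch}}\label{app:patch}

We write $z=x+iy\in\CC^d$, $B(z,r)$ for a ball in $\CC^d$, $B_r=B(0,r)$, and $F^*(z)=\overline{F(\bar z)}$. We use three classical results.

\begin{itemize}
\item \emph{H\"ormander's theorem} \cite{Hor}. A $\db$-closed $(0,1)$-form $\alpha\in L^2(B_T)$ equals $\db v$ for some $v$ with $\|v\|_{L^2(B_T)}\le CT\|\alpha\|_{L^2(B_T)}$.
\item \emph{Yomdin's quantitative Sard theorem} \cite{Yom}. Let $u$ be a real function on the unit ball of $\RR^m$ whose derivatives up to order $l\ge2$ are bounded by $1$. For $0<t<1$, the set $u(\{|\nabla u|\le t\})$ is covered by $C_{m,l}\,t^{-m/l}$ intervals of length $t$.
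\item \emph{The discrete M.~Riesz theorem} \cite[Chapters VII and X]{Zyg}. For $1<p<\infty$, the projection $\Phi1_\cN\Phi^{-1}$ is bounded for $\|\cdot\|_p$, uniformly in $N$.
\end{itemize}

\subsection{Entire extensions}
Let $\xi_k=k/N-\xi^\circ$, with $\xi^\circ$ chosen so that the probability measure
\[
\nu=\frac1n\sum_k|f(k)|^2\delta_{\xi_k}
\]
has mean zero. From now on we replace $k/N$ by $\xi_k$ in \eqref{ah}, which does not change $D(R)$. Put
\[
G(z)=\frac1{\sqrt n}\sum_kg(k)e^{-i\xi_k\cdot z},\qquad
H(z)=\frac1{\sqrt n}\sum_k\tilde g(k)e^{-i\xi_k\cdot z},\qquad E=GG^*-HH^* .
\]
At $x=2\pi N\omega$, the functions $G$ and $H$ equal $\Phi g(\omega)$ and $\Phi\tilde g(\omega)$ up to a common linear phase. The law of $G$ is invariant under real translations, and $\EE|G(z)|^2=a(y)^2$.

The function $\lambda=\log a$ is smooth, convex and $\sqrt d$-Lipschitz, with $\lambda(0)=0$. For large $N$,
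\begin{equation}\label{growth}
\lambda(y)\ge\max(0,\,c_1|y|-C),\qquad a(y)^2a(-y)^2\ge1+c|y|^2,
\end{equation}
where $c_1=c_1(d,K)>0$. Indeed, by \eqref{flat} a slab $|\xi\cdot e|\le t$ with $|e|=1$ has mass at most $CK^2(t+1/N)$. Thus $\int|\xi\cdot e|\,d\nu\ge c$. As $\nu$ has mean zero and bounded support, $\nu(\xi\cdot e\ge c)\ge c$. This and Jensen's inequality give the first bound. The second follows from $a(y)^2a(-y)^2=\iint\cosh(2(\xi-\xi')\cdot y)\,d\nu\,d\nu$.

\subsection{Regular points}
Set
\[
A=R^{12d},\qquad r=A^{-3},\qquad \ep_0=A^{-12d}.
\]
We call the origin \emph{regular} if, on the closed ball $B_R$,
\begin{gather}
|G|<Aa(y),\qquad |G|+|\nabla G|>a(y)/A,\label{reg1}\\
\vol\{z\in B_R:\ |G|\le\ep_0a(y),\ |G^*|\le\ep_0a(-y)\}<\ep_0^{5/2}.\label{reg2}
\end{gather}
A real point $x_0$ is regular if the same holds for $G(x_0+\cdot)$. The use of Yomdin's theorem to obtain the lower bound in \eqref{reg1} follows an idea of Donaldson \cite{Don}.

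\begin{lemma}\label{lem:reg}
If $R\ge R_0$ and $N\ge N_0(d,K,R)$, each real point is regular with probability at least $1-1/R$.
\end{lemma}

\begin{proof}
Suppose this fails at the origin along a sequence of objects with $N\to\infty$. Pass to a subsequence along which $\nu$ converges weakly. The random entire functions $G$ are tight, by their second moments and Montel's theorem, and their coefficients are at most $K/\sqrt n$. By Lindeberg's theorem they converge in law, locally uniformly, to a circular Gaussian entire function with
\[
\EE\,G(z)\overline{G(z')}=\int e^{-i\xi\cdot(z-\overline{z'})}\,d\nu(\xi).
\]
The functions $a$ converge locally uniformly, and \eqref{growth} persists. Conditions \eqref{reg1} and \eqref{reg2} are open in the pair $(G,a)$. So it suffices to show that they fail for the Gaussian limit with probability at most $CR^{-2}$.

The sub-mean value inequality gives $\EE\sup_{B_R}|G|/a\le CR^{2d}$. Markov's inequality handles the upper bound in \eqref{reg1}.

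For the lower bound fix $z_0$, and let $\zeta=G(z_0)/a(y_0)$ and $q(z)=\EE[G(z)\bar\zeta]$. The ratio $q(z)/a(y_0)$ is an average of the functions $e^{-i\xi\cdot(z-z_0)}$. It is therefore within $1/2$ of $1$ on $B(z_0,3s)$, for some $s=s(d)>0$. On this ball $G/q=\zeta+F$, where $F$ is holomorphic and independent of $\zeta$. Except with probability $CA^{-1/4}$ we have $|F|\le A^{1/4}$ on $B(z_0,2s)$. Condition on such an $F$. If the lower bound fails at $z\in B(z_0,s)$, then
\[
|\zeta+F(z)|+|\nabla F(z)|\le C/A .
\]
Apply Yomdin's theorem, after rescaling, to $A^{-1/4}\re F$, with $m=2d$, $l=4d$ and $t=CA^{-5/4}$. It confines $\re\zeta$ to a set of measure at most $CA^{1/4}t^{1/2}\le CA^{-1/4}$. Covering $B_R$ by $CR^{2d}$ such balls, we get a failure probability at most $CR^{2d}A^{-1/4}\le CR^{-2}$.

Finally, $G(z)/a(y)$ and $G(\bar z)/a(-y)$ are standard complex Gaussians with correlation $1/(a(y)a(-y))$. By \eqref{growth}, both have modulus at most $\ep_0$ with probability at most
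\[
\min\Big(\ep_0^2,\ \frac{C\ep_0^4}{\min(1,|y|^2)}\Big)\le\frac{C\ep_0^3}{\min(1,|y|)} .
\]
Since $d\ge2$, the volume in \eqref{reg2} has mean at most $CR^{2d}\ep_0^3$. Markov's inequality finishes the proof.
\end{proof}

Suppose the origin is regular, and let $\cZ=\{G=0\}$. We record four facts about $B_{R/2}$ and its unit neighborhood. By Cauchy's estimates, the first two derivatives of $G$ are at most $CAa(y)$ there. So over a distance $O(r)$ the gradient changes by $O(A^{-2})a(y)$, which is much less than $a(y)/A$. Rouch\'e's theorem and the implicit function theorem give the first two facts.

\begin{itemize}
\item[(F1)] At each zero there are centered unitary coordinates $(z_1,z')$ in which, for $|z_1|,|z'|\le20r$, we have $G=(z_1-\gamma(z'))G_1$. Here $\gamma$ and $G_1$ are holomorphic, $\gamma(0)=0$, $|\nabla\gamma|\le1/10$ and $|G_1|\ge a(y)/(CA)$.
\item[(F2)] $|G(z)|\ge a(y)\min(r,\dist(z,\cZ))/(CA)$.
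\item[(F3)] If $F$ is holomorphic and $|FG|\le t\,a$ on $B(z,r/4)$, then $|F(z)|\le CAt/r$. The same holds with $G^*$ and $a(-y)$ in place of $G$ and $a(y)$.
\item[(F4)] Within distance $r$ of each zero there is a zero at which $|G^*|\ge\ep_0a(-y)/2$.
\end{itemize}

For (F3), use (F2) if $\dist(z,\cZ)\ge r/40$. Otherwise use (F1) and the maximum principle on the circle of radius $r/8$ about $z$ in the $z_1$ direction. If (F4) failed at $p$, the set in \eqref{reg2} would contain the $c\ep_0/A$-neighborhood of $\cZ\cap B(p,r)$. By (F1) this has volume at least $cr^{2d-2}\ep_0^2A^{-2}>\ep_0^{5/2}$, a contradiction.

\subsection{The zero set cannot be split}
A smooth projective hypersurface of positive dimension is connected because the first cohomology of a negative line bundle vanishes. We need a local, quantitative version of this argument. The vanishing statement is the following standard $L^2$ estimate \cite{AV}, for which $d\ge2$ is essential. We include its proof.

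\begin{lemma}\label{lem:L2}
Let $\Psi$ be a smooth real function on $\CC^d$ with complex Hessian $(\Psi_{j\bar k})\ge R^{-2}I$, and let $\|\cdot\|_\Psi$ be the norm of $L^2(e^{\Psi})$. For each smooth compactly supported $(0,1)$-form $\alpha$ there is a function $u$ with
\[
\|u\|_\Psi\le R\|\alpha\|_\Psi,\qquad\|\alpha-\db u\|_\Psi\le R\|\db\alpha\|_\Psi .
\]
\end{lemma}

\begin{proof}
The formal adjoint of $\db_j$ is $\vartheta_j=-\partial_j-\Psi_j$, and $\vartheta_k\db_j-\db_j\vartheta_k=\Psi_{k\bar j}$. For test functions $u$ and test forms $\beta=\sum\beta_k\,d\bar z_k$, integration by parts gives
\begin{align*}
\|\db u\|_\Psi^2&=\sum_j\|\vartheta_ju\|_\Psi^2+\int\sum_j\Psi_{j\bar j}|u|^2e^\Psi,\\
\|\db\beta\|_\Psi^2+\Big\|\sum_k\vartheta_k\beta_k\Big\|_\Psi^2&=\sum_{j,k}\|\vartheta_j\beta_k\|_\Psi^2+\int\Big(\sum_j\Psi_{j\bar j}|\beta|^2-\sum_{j,k}\Psi_{k\bar j}\beta_k\bar\beta_j\Big)e^\Psi .
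\end{align*}
The right sides are at least $dR^{-2}\|u\|_\Psi^2$ and $(d-1)R^{-2}\|\beta\|_\Psi^2$. By cutting off and mollifying, these inequalities extend to all $u,\beta\in L^2(e^\Psi)$ for which the left sides, taken in the sense of distributions, are finite.

The first inequality shows that $\db$ has closed range. Let $\db u$ be the orthogonal projection of $\alpha$ onto this range. Then $\|u\|_\Psi\le R\|\alpha\|_\Psi$. The form $\beta=\alpha-\db u$ satisfies $\sum\vartheta_k\beta_k=0$ and $\db\beta=\db\alpha$, so the second inequality gives the other bound.
\end{proof}

\begin{lemma}\label{lem:conn}
There is $\tau=\tau(d,K)\in(0,1/4)$ with the following property for $R\ge R_0$. If the origin is regular and $\cZ\cap B_{R/2}=\cZ_0\cup\cZ_1$ with $\dist(\cZ_0,\cZ_1)\ge r$, then $\cZ_0$ and $\cZ_1$ do not both meet $B_{\tau R}$.
\end{lemma}

\begin{proof}
We construct a holomorphic function equal to $0$ on $\cZ_0$ and $1$ on $\cZ_1$, and show that it cannot take both values near the origin.

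Choose a smooth $\Lambda_0:\CC^d\to[0,1]$ that equals $j$ within distance $r/4$ of $\cZ_j$ and has $|\nabla\Lambda_0|\le C/r$. On $B_{R/3}$ the form $\alpha=\db\Lambda_0/G$ is smooth and closed. By (F2),
\begin{equation}\label{alpha}
|\alpha|+|\Lambda_0(1-\Lambda_0)/G|\le R^Ce^{-\lambda}\qquad\text{on }B_{R/3}.
\end{equation}
Let $\sigma=c_1/8$ and $w(z)=\exp(-\sigma\sum_jz_j^2/R)$. By \eqref{growth},
\[
|w|e^{-\lambda/4}\le Ce^{-\sigma|z|^2/R}\qquad\text{on }B_R .
\]
Let $\chi$ be a smooth cutoff with bounded gradient, equal to $1$ on $B_{R/4}$ and supported in $B_{R/3}$. With $\Psi=\frac32\lambda(y)+|z|^2/R^2$ we have
\[
\|\chi w\alpha\|_\Psi\le R^C,\qquad\|\db(\chi w\alpha)\|_\Psi=\|w\,\db\chi\wedge\alpha\|_\Psi\le R^Ce^{-\sigma R/16}.
\]
Since $\lambda$ is convex, Lemma \ref{lem:L2} applies. It gives $u$ with $\|u\|_\Psi\le R^C$ and $\|\chi w\alpha-\db u\|_\Psi\le R^Ce^{-\sigma R/16}$.

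Let $T=\tau_1R$, where $\tau_1\le\min(1/4,\sigma/(16\sqrt d))$ is chosen below. On $B_T$ the form $\alpha-\db(u/w)$ is closed, and its $L^2$ norm is at most $R^C\exp(\sigma\tau_1^2R-\sigma R/16)$. By H\"ormander's theorem it equals $\db v$, with a bound of the same form for $v$. Then $u_1=u/w+v$ solves $\db u_1=\alpha$ on $B_T$, so it is smooth. As $\lambda\le\sigma R/16$ on $B_T$,
\begin{equation}\label{u1}
\int_{B_T}|u_1|^2e^{3\lambda/2}\le R^Ce^{2\sigma\tau_1^2R}.
\end{equation}

The function $\Lambda=\Lambda_0-Gu_1$ is holomorphic on $B_T$ and equals $j$ on $\cZ_j\cap B_T$. The function
\[
W=\frac{\Lambda(1-\Lambda)}G=\frac{\Lambda_0(1-\Lambda_0)}G-(1-2\Lambda_0)u_1-Gu_1^2
\]
is smooth, and holomorphic off $\cZ$, hence holomorphic. By \eqref{reg1}, \eqref{alpha} and \eqref{u1},
\[
\int_{B_T}|W|e^{\lambda/2}\le R^Ce^{2\sigma\tau_1^2R}.
\]
Let $z\in B_{T/2}$. By \eqref{growth}, the mean of $\lambda/2$ over $B(z,T/2)$ is at least $cT-C$, with $c$ independent of $\tau_1$. The sub-mean value inequality for $\log|W|$ and Jensen's inequality give
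\[
\log|W(z)|\le C\log R+2\sigma\tau_1^2R-c\tau_1R .
\]
Fix $\tau_1$ so small that the right side is at most $-c_2R$, with $c_2>0$, for large $R$. Put $\tau=\min(\tau_1/2,\,c_2/(2\sqrt d))$. On $B_{\tau R}$,
\[
|\Lambda(1-\Lambda)|=|GW|\le Ae^{-c_2R/2}<1/4 .
\]
This excludes $\re\Lambda=1/2$. The ball is connected, so $\Lambda$ cannot take both values $0$ and $1$ there.
\end{proof}

\subsection{Local rigidity}
Write $D=D(R)$ and $\rho=\rho_R=(RD)^{-C_0}$.

\begin{lemma}\label{lem:local}
Let $C_0=C_0(d)$ be large enough and $R\ge R_0$. Suppose that the origin is regular and
\begin{equation}\label{good}
|H|\le Ae^{h(y)},\qquad|E|\le A\rho^{1/3}e^{h(y)+h(-y)}\qquad\text{on }B_R .
\end{equation}
Then there are $H^\sharp\in\{H,H^*\}$ and a real affine function $\ell$ such that
\[
|H^\sharp(x)-e^{i\ell(x)}G(x)|\le CR^{-1/2}\big(1+|G(x)|\big)\qquad\text{for real }x,\ |x|\le2\pi\sqrt d\,L .
\]
\end{lemma}

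\begin{proof}
Call a quantity \emph{moderate} if its modulus is at most $(RD)^{C_1}$, and \emph{negligible} if it is at most $(RD)^{C_1}\rho^{1/C_1}$. Here $C_1$ may change from line to line, but depends only on $d$ and not on $C_0$. We choose $C_0$ last. In this way each of the finitely many negligible bounds below can be made smaller than any prescribed negative power of $RD$. By \eqref{good} and Cauchy's estimates, on $B_{R-1}$ the quantities $H,\nabla H$ are moderate multiples of $a(y)$, and $E,\nabla E$ are negligible multiples of $a(y)a(-y)$.

\medskip\noindent\emph{Step 1: one of $H,H^*$ nearly vanishes on $\cZ\cap B_{\tau R}$.}
Let $p\in\cZ\cap B_{R/2}$. Restrict $H/a(\im p)$ and $H^*/a(-\im p)$ to the graph in (F1), and divide both by a common moderate bound. We get holomorphic functions $F_1,F_2$ on $|z'|\le6r$, bounded by $1$. Since $HH^*=-E$ on $\cZ$, their product is bounded by a negligible number $t$.

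For one of them, the mean of $\log|F_j|$ over $|z'|\le2r$ is at most $\frac12\log t$. Apply the sub-mean value inequality on balls of radius $4r$, and use $\log|F_j|\le0$. This gives $\log|F_j|\le\frac124^{1-d}\log t$ on $|z'|\le2r$. So one of $H/a(y)$ and $H^*/a(-y)$ is negligible on $\cZ\cap B(p,2r)$, with a bound independent of $p$. Put $p$ in $\cZ_0$ if the first obeys this bound, and in $\cZ_1$ otherwise.

Suppose a point $p\in\cZ_0$ were at distance less than $r$ from $\cZ_1$. Both functions would then be negligible at the zero near $p$ given by (F4). At that zero
\[
G^*\nabla G=\nabla E+H\nabla H^*+H^*\nabla H
\]
would be a negligible multiple of $a(y)a(-y)$. But by (F4) and \eqref{reg1} its modulus is at least $\ep_0a(y)a(-y)/(2A)$. Hence $\dist(\cZ_0,\cZ_1)\ge r$.

By Lemma \ref{lem:conn}, $H^\sharp/b(y)$ is negligible on $\cZ\cap B_{\tau R}$ for one of the choices
\[
H^\sharp=H,\ \ b(y)=a(y),\qquad\text{or}\qquad H^\sharp=H^*,\ \ b(y)=a(-y).
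\]
Put $m(y)=b(y)/a(y)$. In both cases $m(y)m(-y)=1$ and $H^\sharp(H^\sharp)^*=HH^*$.

\medskip\noindent\emph{Step 2: local division.}
For $z_0\in B_{\tau R-1}$ define a holomorphic function $P_{z_0}$ on $B(z_0,3r)$ as follows. If $\dist(z_0,\cZ)\ge4r$, let $P_{z_0}=H^\sharp/G$. Otherwise use the coordinates of (F1) at a nearest zero, and let
\[
P_{z_0}(z)=\frac{H^\sharp(z_1,z')-H^\sharp(\gamma(z'),z')}{G(z)} .
\]
By (F1), (F2) and Step 1,
\begin{equation}\label{div}
P_{z_0}/m\ \text{ is moderate},\qquad(H^\sharp-P_{z_0}G)/b\ \text{ is negligible}.
\end{equation}
Consequently $(P_{z_0}P_{\bar z_0}^*-1)GG^*$ is a negligible multiple of $a(y)a(-y)$. Two applications of (F3) show that
\begin{equation}\label{unit}
P_{z_0}P_{\bar z_0}^*-1\ \text{ is negligible on }B(z_0,2r).
\end{equation}
Therefore $m/P_{z_0}$ is moderate there as well. Applying (F3) to $P_{z_0}-P_z$, we find that $P_{z_0}(z)/P_z(z)-1$ is negligible whenever $|z-z_0|\le r$.

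\medskip\noindent\emph{Step 3: gluing.}
Take a smooth partition of unity $\{\chi_j\}$ on $B_{\tau R/2}$, subordinate to balls $B(z_j,r)$ of bounded overlap, with $|\nabla\chi_j|\le C/r$. Let $P=\sum\chi_jP_{z_j}$. By Step 2 and the identity $\sum\db\chi_j=0$, both $P(z)/P_z(z)-1$ and $\db P/P$ are negligible. In particular $P$ has no zeros, so it has a smooth logarithm on the ball.

By H\"ormander's theorem $\db v=\db\log P$ for some $v$ of negligible $L^2$ norm. The interior estimate
\[
|v(z)|\le C\|v\|_{L^2(B(z,1))}+C\sup_{B(z,1)}|\db v|,
\]
a consequence of the Bochner--Martinelli formula, shows that $v$ is negligible on $B_{\tau R/3}$. Define a holomorphic function $\Gamma$ by $i\Gamma=\log P-v$. Then $Pe^{-i\Gamma}-1$ is negligible on that ball.

Both $P/m$ and $m/P$ are moderate, $|\log m|\le CR$, and $D\le e^{\sqrt d\,R}$. Hence $|\im\Gamma|\le CR$ on $B_{\tau R/3}$. Interior estimates for harmonic functions and the Cauchy--Riemann equations give
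\[
|\nabla^2\Gamma|\le C/R\qquad\text{on }B_{\tau R/6}.
\]
At real points $\im\Gamma$ is negligible, by \eqref{unit}. Let $\ell$ be the first-order Taylor polynomial at $0$ of $\re\Gamma|_{\RR^d}$. For real $|x|\le2\pi\sqrt d\,L$ we obtain $P(x)=e^{i\ell(x)}+O(L^2/R)$. Since $L^2/R\le R^{-1/2}$, the lemma follows from \eqref{div}.
\end{proof}

\subsection{Completion of the proof}
Pick a point $j_Q$ in each cell and put $x_Q=2\pi Nj_Q/M$. Let $\Omega$ be the set of masks for which $\|\Phi g\|_8\le2$ and at most a fraction $4/R$ of the points $x_Q$ fail to be regular. We have $\EE|\Phi g(\omega)|^8\le24$. So Lemma \ref{lem:reg} and Markov's inequality give $\PP(\Omega)\ge1/2$.

Suppose first that $\mu\in\Omega$, and that $\tilde g$ is supported in $\cS$ with $\|\,|\Phi\tilde g|-|\Phi g|\,\|\le2\rho$. Then $\|\tilde g\|\le2$. Write $\operatorname{av}_x$ for the mean over $x\in(\RR/2\pi N\ZZ)^d$.

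\medskip\noindent\emph{From the lattice to the torus.}
We claim that
\begin{equation}\label{EL1}
\operatorname{av}_x|E(x)|\le C\rho^{1/3}.
\end{equation}
Let $v=|\Phi g|\exp(i\arg\Phi\tilde g)$ and $g_1=1_\cN\Phi^{-1}v$, which is one step of error reduction. Then $\|g_1-\tilde g\|\le2\rho$, and $\|\Phi g_1\|_8\le C$ by the Riesz theorem. Interpolation between the exponents $2$ and $8$ gives $\|\,|\Phi g_1|-|\Phi g|\,\|_4\le C\rho^{1/3}$. Hence
\[
\big\|\,|\Phi g_1|^2-|\Phi g|^2\,\big\|_2\le C\rho^{1/3}.
\]
The function inside the norm is a trigonometric polynomial of degree at most $N$ in each variable, so it has the same mean square on the torus as on $\cL$. Replacing $g_1$ by $\tilde g$ changes it by at most $C\rho$ in mean modulus on the torus. This proves \eqref{EL1}.

\medskip\noindent\emph{From the torus to complex balls.}
By the three lines theorem, $t\mapsto\log\operatorname{av}_x|E(x+ity)|$ is convex (unless $E\equiv0$). Its slope at $+\infty$ is at most $h(y)+h(-y)$, since $g$ and $\tilde g$ are supported in $\cS$. Together with Parseval's identity for $H$, this gives
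\[
\operatorname{av}_x|E(x+iy)|\le C\rho^{1/3}e^{h(y)+h(-y)},\qquad\operatorname{av}_x|H(x+iy)|\le2e^{h(y)}.
\]
By the sub-mean value inequality, the supremum of $|H|e^{-h}$ on $B(x_Q,R)$ is at most $C$ times its integral over $B(x_Q,R+1)$. There are at least $cN^dL^{-d}$ such balls, and each point lies in at most $CR^d$ of them. So the average of these suprema over the cells is at most $CR^{3d}$. The same argument applies to $E$. As $A=R^{12d}$, condition \eqref{good} holds around $x_Q$ for all but a fraction $1/R$ of the cells.

\medskip\noindent\emph{The patchwork.}
Lemma \ref{lem:local} now applies at $x_Q$ for all but a fraction $5/R$ of the cells. On each such cell it gives a linear phase and a choice between $\Phi g$ and $\overline{\Phi g}$. Write the phase in terms of $j-j_Q$ and round its coefficients to multiples of $2\pi/L^3$. This changes it by at most $CR^{-1/2}$ on the cell, and defines $U$ there.

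On the other cells let $U$ be the identity. They contain at most a fraction $C/R$ of $\cL$. By H\"older's inequality and $\|\Phi g\|_8\le2$, the part of $\Phi g$ on them has norm at most $CR^{-3/8}$. The same then holds for $\Phi\tilde g$. Altogether
\[
\|\tilde g-Ug\|\le CR^{-3/8}.
\]

\medskip\noindent\emph{From probability one half to overwhelming probability.}
The distance from $\mu$ to $\Omega$ is $1$-Lipschitz and has median zero. Also $\rho\ge(Re^{\sqrt d\,R})^{-C_0}$. By \eqref{conc}, with overwhelming probability there is $\mu'\in\Omega$ with $\|\mu'f-\mu f\|\le\rho$. An array $\tilde g$ with residual at most $\rho$ relative to $\mu f$ has residual at most $2\rho$ relative to $\mu'f$. Since patchwork maps are isometries, some $U\in\cG$ satisfies
\[
\|\tilde g-U(\mu f)\|\le CR^{-3/8}+\rho\le R^{-1/4}.
\]
This proves Theorem \ref{thm:patch}.\qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

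Adding to $\cS$ the lattice points of its convex hull does not change $D(R)$, so we assume this has been done. Let $g=\mu f$.

\medskip\noindent\emph{Fitting.}
We make the problem local on $\cL$ and then split it into blocks, as in approximation schemes for planar optimization problems \cite{Baker}. Let $\eta=c\rho$ with $c$ small.

There is a trigonometric polynomial $w$ on $\ZZ_M^d$, of degree at most $m=m(\eta)$ in each variable, such that
\[
0\le w\le1,\qquad w\le\eta^2\ \text{ off }\cS,\qquad w\ge1-\eta\ \text{ on all but }\eta^2n\text{ points of }\cS .
\]
Indeed, by convexity at most $Ctn$ points of $\cS$ lie within $2tN$ of its complement. Take $t=c\eta^2$, and let $w$ be a Fej\'er mean, of sufficiently high order, of the indicator of the points farther than $tN$ from the complement. The operator $\cW=\Phi w\Phi^{-1}$ is a convolution on $\cL$ with range $m$ lattice steps and norm at most $1$.

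Cut $\cL$ into blocks with sides between $\lceil m\eta^{-4}\rceil$ and twice that number. Consider arrays $v$ on $\cL$ that take values in $\{z\in\eta\ZZ[i]:|z|\le1/\eta\}$ and vanish within $m$ steps of the block boundaries. Among them, find one that minimizes $\|\,|\cW v|-Y\|$. On each block $\cW v$ depends only on the values of $v$ in that block, so exhaustive search costs $C_\rho n$ operations. Return $\tilde g=1_\cS\,w\,\Phi^{-1}v$.

As at the end of Appendix \ref{app:patch}, with overwhelming probability there is $g'$ with $\|g'-g\|\le\eta$ and $\|\Phi g'\|_8\le2$. Set to zero the entries of $\Phi g'$ that lie near block boundaries or exceed $1/\eta$ in modulus. They form at most a fraction $C\eta^4$ of $\cL$. Round the other entries toward zero. This gives a competitor $v_0$ with $\|v_0-\Phi g\|\le C\eta$, and hence $\|\cW v_0-\Phi g\|\le C\eta$. The minimizer therefore satisfies
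\[
\big\|\,|\cW v|-|\Phi g|\,\big\|\le C\eta+\rho/2 .
\]
Moreover $\|\Phi\tilde g-\cW v\|\le\eta^2\|v\|\le\eta$. So $\tilde g$ has residual at most $\rho$. By Theorem \ref{thm:patch}, $\|\tilde g-Ug\|\le R^{-1/4}$ for some $U\in\cG$.

\medskip\noindent\emph{Alignment.}
For $U'\in\cG$ let $J(U')=\re\langle U'g,\mu_0\rangle$. By \eqref{split},
\[
\EE J(U')=m_\psi f_{\rm av}\re p_{U'},\qquad f_{\rm av}=\frac1n\sum_kf(k)\ge\frac1K .
\]
Put $t=R^{-1/5}$. Apply Hoeffding's inequality to $\psi$ given $\mu$, and then \eqref{conc} to $\mu$. Using \eqref{second} as well, we get
\[
|J(U')-\EE J(U')|\le t,\qquad\|U'g-g\|\le(2-2\re p_{U'})^{1/2}+t,
\]
except with probability $C\exp(-cnR^{-2/5})$. By \eqref{count}, both bounds hold for all $U'\in\cG$ with overwhelming probability.

Since $\cG$ is a group of isometries and $V$ is a maximizer,
\[
J(VU)\ge\re\langle V\tilde g,\mu_0\rangle-t\ge\re\langle U^{-1}\tilde g,\mu_0\rangle-t\ge J(I)-2t .
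\]
As $p_I=1$, it follows that $1-\re p_{VU}\le4Kt/m_\psi$. Hence
\[
\|V\tilde g-g\|\le\|VUg-g\|+t\le Cm_\psi^{-1/2}R^{-1/10}.
\]
Finally, $\|\hat f-f\|\le\|V\tilde g-g\|$ and $\|(\hat\mu-\mu)f\|\le2\|V\tilde g-g\|$.

The search for $V$ costs $C_Rn$ operations. The remaining work consists of a bounded number of fast Fourier transforms and pointwise operations.\qed

\end{document}
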